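# Topological universality and spurious minima in the completion of random matrices of rank at least three

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least-squares objective of matrix completion on the fixed-rank manifold for the standard random instance: an $n\times n$ product of Gaussian factors of fixed rank $r\ge3$, with entries observed independently with probability $p$. For every fixed $p\in(0,1)$, the landscape is topologically universal: with probability tending to one, any prescribed finite connected simplicial complex is a retract of a compact component of a sublevel set. Whenever $np\ge\exp((\log n)^{2/3})$ and $p$ is bounded away from one, there are with high probability at least $(np)^{\gamma/p}$ spurious local minimizers, for a constant $\gamma>0$. If also $p\to0$, they occur near every prescribed relative objective value in $(0,1)$. Each has a neighborhood from which the Riemannian regularized Gauss–Newton method fails to recover the matrix. The proof finds singular point–line configurations inside the random data.

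**Keywords:** low-rank matrix completion; fixed-rank manifold; spurious local minimum; Mnëv universality; Riemannian Gauss–Newton method

**Mathematics Subject Classification:** 15A83, 52B40, 65K05, 90C26

## 1. Introduction

Low-rank matrix completion asks for a matrix $A\in\mathbb R^{n\times n}$ of rank $r$, given its entries on a set $\Omega$. We consider the formulation of [16]:

$$\min_X\ F(X):=\tfrac12\|\mathcal P_\Omega(X-A)\|_{\rm F}^2\quad\text{s.t.}\quad X\in\mathcal M_r,\tag{1}$$

where $\mathcal P_\Omega$ sets the unobserved entries to zero and $\mathcal M_r$ is the manifold of matrices of rank $r$. A local minimizer is *spurious* if $F$ is positive there.

Zhu and Yuan [18] proposed a Riemannian regularized Gauss–Newton method (RRGN) for (1). Their global theorem gives stationarity of accumulation points, and their local theorem assumes convergence to a point of zero residual. In their experiments, the method recovers products of Gaussian factors from random entries. This would largely be explained if, for such instances, every stationary point other than $A$ were a saddle.

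Results of that kind are known for modified objectives. Ge, Lee and Ma [9] and Ge, Jin and Zheng [8] exclude spurious local minimizers after adding a penalty on large rows of the factors. Sun and Luo [14] discuss whether such control of the rows is needed. Cai, Lu and You [3] prove recovery by Riemannian gradient and Gauss–Newton methods without a penalty, using a special initialization. In the other direction, spurious minimizers have been constructed for designed matrices and observation patterns [17] and for semi-random sampling [4]. These results do not decide the question for (1) with a random matrix and random observations.

In this paper, we treat that case. Let $A$ be a product of standard Gaussian factors of fixed rank $r\ge3$, and let each entry be observed with probability $p$. We prove two results, each with probability tending to one.

* For fixed $p\in(0,1)$, any prescribed finite connected simplicial complex is a retract of a compact component of a sublevel set of $F$ (Theorem 4.8). Thus, even with 99% of the entries observed, the spurious basins can carry arbitrarily complicated homology and fundamental groups.
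* If $np\ge\exp((\log n)^{2/3})$ and $p$ is bounded away from one, there are at least $(np)^{\gamma/p}$ spurious local minimizers, and each traps RRGN (Theorem 4.7). Their fit can be almost as poor as that of the zero matrix. If $p\to0$, the ratio $F(X)/F(0)$ can be placed near any prescribed number in $(0,1)$.

The mechanism is as follows. We give a small set of rows of the left factor a large length $T$. Their directions form a configuration of projective points, and the objective strongly resists breaking its collinearities. Ordinarily such rows drift to infinity, since the objective contains a term of order $1/T$. We choose a configuration that can be flexed to first order but not to second order. A flex of size $w$ costs $T^2w^4$, while sampling fluctuations reward it linearly. The optimal flex therefore gains an amount of order $T^{-2/3}$. This decays more slowly than $1/T$, and the drift stops at a finite point.

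The configurations come from the universality theorem of Mnëv [13] in the form due to Lafforgue [11]. Small singular and non-reduced examples appear in [6, 10]. The distinction between first-order and second-order flexes is borrowed from rigidity theory [1, 5], and the elimination of one factor is standard [2, 7].

Section 2 collects the tools, Section 3 presents the construction, and Section 4 proves the theorems. Section 5 discusses their limits. Two auxiliary proofs are given in the appendices.

We use the following notation. "Whp" means with probability tending to one as $n\to\infty$. We write $\tilde O(a)$ for a quantity of norm at most $a(\log n)^{O(1)}$. For a projector $P$, put $P^\perp=I-P$. The pseudoinverse of $\Xi$ is $\Xi^+$. For $z=(z_i)$ with $z_i\in\mathbb R^r$, put $\|z\|_\infty=\max_i|z_i|$. The induced operator norms are also written $\|\cdot\|_\infty$ and $\|\cdot\|_2$. We identify $\Omega$ with its indicator matrix.

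## 2. Preliminaries

### 2.1. The model and the method

**Assumption 1.** The rank $r\ge3$ and a number $\bar p<1$ are fixed. We have $A_{ij}=u_i^\top v_j$ with independent $u_i,v_j\sim N(0,I_r)$. The $\Omega_{ij}$ are independent Bernoulli$(p)$ variables, independent of the factors, where
$$p\le\bar p,\qquad d:=np\ge\exp\big((\log n)^{2/3}\big).$$

For $x\in\mathbb R^{n\times r}$ with rows $x_i$, we eliminate the right factor by setting
$$\Phi(x)=\sum_j\Phi_j(x),\qquad \Phi_j(x)=\min_{y_j\in\mathbb R^r}\sum_i\Omega_{ij}(x_i^\top y_j-A_{ij})^2 .$$
The minimizer is denoted by $y_j^*$.

The Gauss–Newton operator on $T_X\mathcal M_r$ is $\mathcal H_X=\mathcal P_{T_X\mathcal M_r}\mathcal P_\Omega$. A step of RRGN [18] applies conjugate gradients, started at zero, to $(\mathcal H_X+\delta\mathcal I)\eta=-\operatorname{grad}F(X)$. Here $\delta$ is a fixed multiple of a positive power of the gradient norm. Every conjugate gradient iterate satisfies
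$$\langle\eta,(\mathcal H_X+\delta\mathcal I)\eta\rangle=-\langle\operatorname{grad}F(X),\eta\rangle.\tag{2}$$
The method then retracts $t\eta$. The stepsize $t$ is found by Armijo backtracking from $\max\{\underline t,t^*\}$, where $\underline t\in(0,1)$ and $t^*=-\langle\operatorname{grad}F(X),\eta\rangle/\langle\eta,\mathcal H_X\eta\rangle$.

### 2.2. Point configurations

The realization scheme of a matroid of rank three consists of the tuples of points of $\mathbb P^2$ whose subsets have the prescribed ranks. Its equations are the corresponding minors.

**Theorem 2.1** (Mnëv, Lafforgue [11, Theorem I.14]; see also [12]). *Let $\mathcal X$ be an affine scheme of finite type over $\mathbb Z$. There is a matroid of rank three such that $\mathrm{PGL}_3$ acts freely on its realization scheme, and the quotient is isomorphic to an open subscheme of some $\mathcal X\times\mathbb A^\ell$ that surjects onto $\mathcal X$.*

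Fix a finite connected simplicial complex $K$. After barycentric subdivision, we may write
$$K=\Big\{t\in\mathbb R^m_{\ge0}:\ \textstyle\sum_a t_a=1,\ \ t_at_b=0\text{ for distinct nonadjacent }a,b\Big\}.$$
For $\lambda\in\mathbb R$ and $w=(w_0,\dots,w_m)$, define
$$Q(\lambda,w)=\Big(\lambda^2w_0^2,\ \ \textstyle\sum_{a\ge1}w_a^2-w_0^2,\ \ (w_aw_b)_{a,b\text{ distinct, nonadjacent}}\Big).$$

Given unit vectors $\bar e_1,\dots,\bar e_k\in\mathbb R^r$ and $S\subset[k]$, let $\rho(S)$ be the rank of $(\bar e_a)_{a\in S}$, and fix a subset $b(S)\subset S$ indexing a basis. For a tuple $e$ of unit vectors near $\bar e$, let $P_S(e)$ be the orthogonal projector onto $\operatorname{span}\{e_a:a\in b(S)\}$. The *defect* of $e$ is
$$\Delta(e)=\max_{S}\max_{a\in S}|P_S(e)^\perp e_a| .$$

**Lemma 2.2.** *There is a tuple $\bar e$, whose last $r+1$ vectors are in general position, with analytic coordinates $(\lambda,w,s,\nu)$ centered at $\bar e$ such that, near $\bar e$,*
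$$c\,\big(|\nu|+|Q(\lambda,w)|\big)\le\Delta(e)\le C\,\big(|\nu|+|Q(\lambda,w)|\big).\tag{3}$$

*Proof.* Apply Theorem 2.1 to the scheme $Q=0$. The fiber over the origin is a nonempty open subset of an affine space, so it has a real point. This point lifts to a real configuration because $\mathrm{PGL}_3$-torsors over $\mathbb R$ are trivial. Let $\mathfrak a$ be the ideal of minors in the ring of analytic germs at that configuration. The quotient by $\mathfrak a$ is isomorphic to $\mathbb R\{\lambda,w,s\}/(Q)$, where $s$ collects the smooth factors.

Lift $\lambda,w,s$ to germs on the ambient space. Choose elements $\nu$ of $\mathfrak a$ whose differentials form a basis for the differentials of elements of $\mathfrak a$. Since $Q$ has no linear terms, $(\lambda,w,s,\nu)$ is a coordinate system and $\mathfrak a=(\nu,Q)$. The size of the minors is comparable to $\Delta$, so (3) holds in the plane.

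Now embed $\mathbb R^3$ in $\mathbb R^r$. A nearby tuple is described by the span of three basis vectors, its projection to that span, and its normal components. Append the coordinates of the span to $s$ and the normal components to $\nu$. Finally, add $r+1$ generic vectors and append their coordinates to $s$. If $\rho(S)<r$, every basis of $S$ contains all generic vectors in $S$, so these vectors create no new equations. □

### 2.3. Minimization over a box

The following lemma will show that certain bounds on individual rows are inactive. Its proof is in Appendix A.

**Lemma 2.3.** *Let $d$ be as in Assumption 1 and $\zeta=d^{-b}$ with $b>0$ fixed. Let $\mathcal L\subset(\mathbb R^r)^\ell$, $\ell\le n$, be a subspace with $\|g\|_\infty=\tilde O(\|g\|_2/\sqrt\ell)$ for all $g\in\mathcal L^\perp$. Suppose that a $C^1$ function $f$ satisfies*
$$\nabla f(z)\in\Lambda z+Jz+\epsilon(z)+\mathcal L^\perp\quad\text{on }\{z\in\mathcal L:\|z\|_\infty\le\zeta\},$$
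*where $\Lambda$ is symmetric and block diagonal, and*
$$cI\preceq\Lambda\preceq CI,\quad \|J\|_2=\tilde O(d^{-1/2}),\quad\|J\|_\infty=\tilde O(1),\quad\|\epsilon(z)\|_\infty=\tilde O(\zeta^2).$$
*For large $n$, every minimizer of $f$ on this set has $\|z\|_\infty<\zeta$.*

## 3. The construction

Section 3.1 selects the rows that will be made large, and Section 3.2 introduces coordinates. Assumption 1 is in force from now on.

Fix $\gamma>0$ and a sufficiently small $\theta>0$. Positive constants $c,C$ may depend on $r,K,\gamma,\bar p$, but not on $\theta$. The symbols $O_\theta$, $\tilde O$ and $o$ may also depend on $\theta$. Put
$$M=\log\log n,\qquad D=d/M^2,\qquad N=\lceil\gamma/p\rceil,\qquad\kappa=d^{-1/(2r)}.$$

### 3.1. Selecting the special rows

Let $e^0$ have coordinates $(\theta,0,0,0)$, so that $\Delta(e^0)=0$. Let $\mathcal N$ be the closed coordinate cube with center $e^0$ and half-width $\theta/2$, and put $\mathcal R=\mathcal N\cap\{w=0,\ \nu=0\}$.

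Choose symmetric matrices $L_a$ such that $\Gamma(e)=\sum_ae_a^\top L_ae_a$ satisfies
$$\Gamma(e^0)=0,\qquad \mathrm d\Gamma(e^0)=-\theta^2\,\mathrm dw_0,\qquad\Gamma(e)\ge|e-e^0|^2\ \text{ on }\mathcal R.\tag{4}$$
To do so, note that $\sum_a(g_a^\top e_a)(e_a^{0\top}e_a)$, with $g_a\perp e_a^0$, can have any differential at $e^0$. Adding a large multiple of $\sum_a\big(1-(e_a^{0\top}e_a)^2\big)$ gives the last condition.

Consider $k$ clusters of $N$ rows. The *type* $S\subset[k]$ of a column is the set of clusters in which it has an observed entry. Under Bernoulli sampling, type $S$ has probability
$$\pi_S=q^{|S|}(1-q)^{k-|S|}\ge c,\qquad q=1-(1-p)^N.$$
Put $\bar\rho=\sum_S\pi_S\rho(S)$.

Choose bounded functions $\chi_a$ with $\mathbb E[\chi_a(v)vv^\top]=L_a$ for standard Gaussian $v$. They exist because $\chi(v)=v^\top Lv/|v|^2$ gives $(2L+(\operatorname{Tr}L)I)/(r+2)$, which is an invertible function of $L$. Set
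$$\varphi(\{a\},v)=\chi_a(v)/\pi_{\{a\}},\qquad\varphi(\emptyset,v)=-\sum_a\chi_a(v)/\pi_\emptyset,$$
and set $\varphi=0$ for all other types.

The *tilted law* of a column factor $v$ and its observations in the $kN$ rows has density $1+D^{-1/2}\varphi(S,v)$ with respect to the original law. Its $v$-marginal is Gaussian. Writing $\tilde{\mathbb E}$ for its expectation, we have
$$\tilde{\mathbb E}\,|P_S(e)v|^2=\bar\rho+D^{-1/2}\Gamma(e).\tag{5}$$

The tilt is weak enough that tilted rows already occur in the unmodified data. The next lemma is proved in Appendix B.

**Lemma 3.1.** *Reserve $kN$ disjoint groups of $\lceil d^{2/3}\rceil$ rows, independently of the data. There is a randomized rule that whp selects one row from each group and arranges the selected rows in clusters $I^1,\dots,I^k$ of size $N$, with the following properties.*

*(a) $|u_i-Me_a^0|\le\kappa$ for $i\in I^a$.*

*(b) The column factors and the observations in the selected rows are within total variation distance $o(1)$ of $n$ independent samples from the tilted law.*

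*(c) Given all $v_j$ and the positions and contents of the selected rows, each other row $(u_i,\Omega_{i\cdot})$ has density at most $2$ with respect to its original law.*

We call the selected rows *special*. The others are *ordinary* and form the set $O$. For column $j$, let $I_j$ and $O_j$ be its observed special and ordinary rows, and let $S_j$ be its type. For $i\in O$, define
$$C_j=\frac1d\sum_{i'\in O_j}u_{i'}u_{i'}^\top-I,\qquad V_S=\frac1n\sum_{j:S_j=S}v_jv_j^\top,\qquad R_{iS}=\frac1d\sum_{j:S_j=S}(\Omega_{ij}-p)v_jv_j^\top .$$

**Lemma 3.2.** *Whp the following hold.*

*(a) $|u_i|,|v_j|\le\log n$ and $|I_j|\le\log^2n$. Every row and column has at most $2d$ observations. Also, $\|\Omega-p\mathbf 1\mathbf 1^\top\|_2=\tilde O(\sqrt d)$ and $2F(0)=(1+o(1))ndr$.*

*(b) All $C_j$ and $R_{iS}$ are $\tilde O(d^{-1/2})$, and*
$$\sum_j(1+|v_j|^4)\|C_j\|_{\rm F}^2+\sum_{i\in O,\,S}(1+|u_i|^4)\|R_{iS}\|_{\rm F}^2\le\sqrt M\,n/d.$$

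*(c) The matrices $n^{-1}\sum_{i\in O}u_iu_i^\top-I$ and $V_S-\tilde{\mathbb E}V_S$ have norm at most $\sqrt{M/d}$. In particular, $V_S=\pi_SI+\tilde O(d^{-1/2})$.*

*(d) $\sum_{j:I_j=\{i\}}v_jv_j^\top\succeq cdI$ for every special row $i$.*

*Proof.* The uniform bounds follow from Gaussian tails and the scalar and matrix Bernstein inequalities [15]. The estimate for $F(0)$, the sum in (b), and part (c) follow from second moments and Markov's inequality. It remains to account for the selection.

For $I_j$, $V_S$ and (d), use Lemma 3.1(b). For $C_j$ and the first matrix in (c), work first with all $n$ rows. Removing the special rows then changes these matrices by $\tilde O(1/d)$. For $R_{iS}$, condition as in Lemma 3.1(c). Under the original law of row $i$, it is a sum of independent centered terms, is independent of $u_i$, and has second moment at most $pd^{-2}\sum_j|v_j|^4\le C/d$. The conditioning increases probabilities and expectations by a factor of at most two. □

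We work on this event from now on. The spectral bound in (a) has a useful consequence. If $g_i=\tilde O(1)$ and $\sum_{i\in O}g_iz_i^\top=0$, then
$$\sum_j\Big\|\sum_{i\in O_j}g_iz_i^\top\Big\|_{\rm F}^2=\sum_j\Big\|\sum_{i\in O}(\Omega_{ij}-p)g_iz_i^\top\Big\|_{\rm F}^2=\tilde O(d)\|z\|_2^2.\tag{6}$$

### 3.2. Coordinates

Write $\xi_a=T\sigma_ae_a$ with $T,\sigma_a>0$ and $\sigma_1=1$. Put $\bar\Delta=DT\Delta(e)$, and define the compact set
$$\mathcal D=\{\xi:\ \theta^{-3}\le T\le\theta^{-5},\ \ |\sigma-\mathbf 1|\le\theta,\ \ e\in\mathcal N,\ \ \bar\Delta\le\theta\}.$$
We parametrize the left factor by
$$\begin{aligned}x_i&=u_i+z_i&&(i\in O),\\ x_i&=M\big[-D(1+e_a^\top\omega_i)\xi_a+(I-e_ae_a^\top)\omega_i\big]&&(i\in I^a),\end{aligned}\tag{7}$$
where $z$ and $\omega$ belong to
$$\mathcal L_O=\Big\{z:\sum_{i\in O}u_iz_i^\top=0\Big\},\qquad\mathcal L_I=\Big\{\omega:\sum_{i\in I^a}\omega_i=0\text{ for all }a\Big\}.$$
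The first constraint fixes a basis of the column space of $x$. The second makes $-MD\xi_a$ the mean of cluster $a$. Hence $(\xi,\omega,z,y)$, with $y$ of rank $r$, are coordinates for $X=xy^\top$ on an open subset of $\mathcal M_r$.

We call $(\xi,\omega,z)$ *admissible* if
$$\xi\in\mathcal D,\qquad\|\omega\|_\infty\le\sqrt\kappa,\qquad\sum_{i\in O_j}|z_i|^2\le2\sqrt d\ \text{ for all }j.$$

For column $j$, write $P=P_{S_j}(e)$ and $v=v_j$. Let $U_j$ and $Z_j$ have rows $u_i$ and $z_i$, $i\in O_j$. Let $\Xi,Y,E$ have the following rows, indexed by $i\in I_j\cap I^a$:
$$\Xi_i=(1+e_a^\top\omega_i)P\xi_a,\qquad Y_i=P^\perp x_i/M,\qquad E_i=e_a^0.$$
At admissible points, $|Y_i|\le C\theta$ and $\Xi^\top\Xi\succeq cT^2P$. Let $\Pi$ be the projector onto the column space of $\Xi$. Define
$$b_j(e,z)=\min_{y\in\ker P}|(U_j+Z_j)y-U_jv|^2$$
and
$$\begin{aligned}\psi_j(\xi,\omega)&=\min_{h\in\operatorname{ran}P}\big\{|\Xi h+(E-Y)v|^2-2h^\top v\big\}\\&=|\Pi^\perp(E-Y)v|^2+2v^\top\Xi^+(E-Y)v-|\Xi^{+\top}v|^2 .\end{aligned}\tag{8}$$

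## 4. The landscape

Section 4.1 reduces $\Phi$ to a function of $\xi$, and Section 4.2 shows that this function has a well inside $\mathcal D$. The two theorems follow in Sections 4.3 and 4.4. All estimates are uniform over admissible points.

### 4.1. Expansion of the objective

**Lemma 4.1.** *We have $\Phi_j=b_j+M^2\tilde\psi_j$, where $\tilde\psi_j-\psi_j$ and its gradient in $\omega$ are $\tilde O(\kappa)$. If $y_j^\circ$ and $h_j$ are the minimizers defining $b_j$ and $\psi_j$, then*
$$y_j^*=y_j^\circ+\tilde O(1/d),\qquad y_j^\circ=P^\perp v+\tilde O(d^{-1/4}),\qquad DPy_j^*=h_j+\tilde O(\kappa).\tag{9}$$

*Proof.* As a function of $y_j$, the contribution of the ordinary rows is a constant plus $d(y_j-\hat y)^\top G(y_j-\hat y)$. Admissibility gives $G=I+\tilde O(d^{-1/4})$ and $\hat y=v+\tilde O(d^{-1/4})$. This proves the middle estimate in (9). Moreover, $P^\perp G(y_j^\circ-\hat y)=0$.

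The observed special rows of $x$ form the matrix $M(-D\tilde\Xi+Y)$, where $\tilde\Xi=\tilde\Xi P=\Xi+\tilde O(1/d)$. The corresponding vectors $u_i$ form $M\tilde E$, where $\tilde E=E+\tilde O(\kappa)$. Substitute $y_j=y_j^\circ+(g+h)/D$ with $g\in\ker P$ and $h\in\operatorname{ran}P$. Since $d=M^2D$, we obtain exactly
$$\tilde\psi_j=\min_{g,h}\Big\{2h^\top G(y_j^\circ-\hat y)+D^{-1}(g+h)^\top G(g+h)+|\varrho|^2\Big\},$$
where $\varrho=\tilde\Xi h+\tilde Ev-Yy_j^\circ-Yg/D$. The normal equations are
$$PG(y_j^\circ-\hat y)+D^{-1}PG(g+h)+\tilde\Xi^\top\varrho=0,\qquad P^\perp G(g+h)=Y^\top\varrho .$$
Up to $\tilde O(1/d)$, their matrix is block triangular with diagonal blocks $\Xi^\top\Xi$ and $P^\perp GP^\perp$. Its inverse is therefore $\tilde O(1)$, and so $g,h=\tilde O(1)$.

The first equation now agrees with the normal equation of (8) up to $\tilde O(\kappa)$. Hence $h=h_j+\tilde O(\kappa)$, and the residuals and values of the two problems agree to the same accuracy. In each problem, the gradient in $\omega$ is that of the squared residual with the minimizer held fixed. The gradients therefore also agree up to $\tilde O(\kappa)$. □

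The columns of type $\emptyset$, together with (9), show that $y^{*\top}y^*\succeq cnI$. In particular, $xy^{*\top}\in\mathcal M_r$. Also,
$$2F(xy^\top)\ge\Phi(x)+\tfrac d2\|y-y^*\|_{\rm F}^2,\quad\text{with equality at }y=y^*.\tag{10}$$

**Lemma 4.2.** *There is a function $\Theta$ with $\|\Theta-\Gamma\|_{C^1(\mathcal N)}=o(1)$ such that*
$$\sum_jb_j(e,0)=nd\bar\rho+nM^2\big(\sqrt D\,\Theta(e)+o(1)\big).$$
*Moreover,*
$$\sum_j\big(b_j(e,z)-b_j(e,0)\big)\ge cd\|z\|_2^2-o(nM^2).$$

*Proof.* Let $\bar y_j$ be the minimizer at $z=0$. Then $\bar y_j=P^\perp v+O(\|C_j\|_{\rm F}|v|)$ and $b_j(e,0)=|U_jPv|^2+O(d\|C_j\|_{\rm F}^2|v|^2)$. By Lemma 3.2(b),
$$\sum_jb_j(e,0)=d\sum_S\sum_{i\in O}u_i^\top P_S(V_S+R_{iS})P_Su_i+O(n\sqrt M).$$
By (5) and Lemma 3.2(b,c), the main term equals $nd\big(\bar\rho+D^{-1/2}\Gamma(e)+R(e)\big)$. Here $R$ is a quadratic polynomial in the entries of the $P_S(e)$, with coefficients $O(\sqrt{M/d})$. The first claim follows with $\Theta=\Gamma+\sqrt DR$.

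For the second claim, put $\varrho_j=U_j(\bar y_j-v)$. Then $b_j(e,z)$ equals $|\varrho_j+Z_j\bar y_j|^2$ minus the squared norm of the projection of this vector onto $(U_j+Z_j)\ker P$. Since $P^\perp U_j^\top\varrho_j=0$, the subtracted term is
$$\tilde O(1/d)\big(\|U_j^\top Z_j\|_{\rm F}^2+\|Z_j\|_{\rm F}^4\big).$$
By (6) and admissibility, these terms sum to $\tilde O(\sqrt d)\|z\|_2^2$. The columns of type $\emptyset$ give $\sum_j|Z_j\bar y_j|^2\ge cd\|z\|_2^2$.

The remaining linear term is $2\sum_iz_i^\top g_i$, where
$$g_i=-d\sum_SP_S^\perp(V_S+R_{iS})P_Su_i+O\Big(|u_i|\sum_j\Omega_{ij}|v_j|^2\|C_j\|_{\rm F}\Big).$$
The part containing $V_S$ is a fixed matrix times $u_i$, so it contributes nothing for $z\in\mathcal L_O$. By Cauchy–Schwarz and Lemma 3.2(b), the rest has squared $\ell^2$ norm $O(nd\sqrt M)$. Young's inequality completes the proof. □

**Lemma 4.3.** *Whp the following hold for all $\xi\in\mathcal D$.*

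*(a) We have $n^{-1}\sum_j\psi_j(\xi,0)=\Psi(\xi)+o(1)$, where*
$$cB-C|e-e^0|\le\Psi(\xi)\le CB+C|e-e^0|,\qquad B:=\bar\Delta^2+|\sigma-\mathbf 1|^2+T^{-1}.$$

*(b) If $N\ge2$, the function $\omega\mapsto d^{-1}\sum_j\psi_j(\xi,\omega)$ satisfies the hypotheses of Lemma 2.3 on $\mathcal L_I$ with $\zeta=\sqrt\kappa$.*

*Proof.* By (8), $\psi_j$ depends only on $(\omega_i)_{i\in I_j}$. Its $\omega$-derivatives of order at most three are bounded by $m_j=C(1+|I_j|)^C|v_j|^2$. All moments of $m_j$ are bounded, also conditionally on $i\in I_j$.

Let $H=d^{-1}\sum_j\nabla_\omega^2\psi_j(\xi,0)$. Under the *untilted* law, let $\Psi$, $\bar g$ and $\bar H$ be the expectations of $\psi_j(\xi,0)$, of $d^{-1}\sum_j\nabla_\omega\psi_j(\xi,0)$, and of $H$. Then
$$\Big|\frac1n\sum_j\psi_j(\xi,0)-\Psi\Big|+\Big\|\frac1d\sum_j\nabla_\omega\psi_j(\xi,0)-\bar g\Big\|_\infty+\|H-\bar H\|_2=\tilde O(d^{-1/2}).\tag{11}$$
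To see this, use the independent columns of Lemma 3.1(b). The tilt changes each expectation by $O_\theta(D^{-1/2})$. After truncation as in Lemma 3.2(a), the summands are $\tilde O(1/d)$. Their variance parameters are $O(1/d)$, since a given row lies in $I_j$ with probability $O(p)$. Bernstein's inequalities give (11) for fixed $\xi$, with superpolynomially small failure probability. All quantities are $n^{O(1)}$-Lipschitz in $\xi$, which has bounded dimension, so a net gives uniformity.

(a) Since $\Xi^+=P\Xi^+$ and $Y=YP^\perp$, we have $\operatorname{Tr}(\Xi^+Y)=0$. Averaging over $v$ gives
$$\Psi=\mathbb E\Big[\|\Pi^\perp(E-Y)\|_{\rm F}^2+2\operatorname{Tr}(\Xi^+E)-\|\Xi^+\|_{\rm F}^2\Big].$$
The rows of $E-\Xi/T$ are $O(|\sigma-\mathbf 1|+|e-e^0|)$, and those of $EP^\perp$ are $O(|e-e^0|)$. Thus the last two terms contribute $(2\bar\rho+O(\theta))/T$. The first contributes
$$\mathbb E\|\Pi^\perp E\|_{\rm F}^2+\mathbb E\|\Pi^\perp Y\|_{\rm F}^2+O(|e-e^0|).$$
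This proves the upper bound.

For the lower bound, fix $S$. With probability at least $c$, a column meets each cluster in $S$ exactly once and meets no other cluster. On the rows in $b(S)$, the matrix $Y$ vanishes, while $\Xi/T$ has a bounded inverse on $\operatorname{ran}P$. Hence $\|\Pi^\perp Y\|_{\rm F}\ge c\|Y\|_{\rm F}$, which is at least $c\bar\Delta$ for some $S$.

For $S=[k]$, there is a matrix $W$ with $e_a^0-\sigma_aWe_a^0=O(\|\Pi^\perp E\|_{\rm F}+|e-e^0|)$ for all $a$. Since $r+1$ of these vectors are in general position, $W$ is scalar up to an error of the same order. As $\sigma_1=1$, we get $|\sigma-\mathbf 1|\le C(\|\Pi^\perp E\|_{\rm F}+|e-e^0|)$. The lower bound follows.

(b) At $\omega=0$, the rows of $E-Y-\Xi/T$ are $O(\theta)$, and $T^{-1}\le\theta$. By (8), the Hessian of $\psi_j$ is therefore twice the Gram form of the derivative of $\Pi^\perp(E-Y)v$, up to an error $C\theta m_j\sum_{i\in I_j}|\omega_i|^2$.

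Suppose that $I_j=\{i,i'\}\subset I^a$. Then $\Pi$ projects onto $(1+e_a^\top\omega_i,\ 1+e_a^\top\omega_{i'})$, and twice the Gram form equals $((\omega_i-\omega_{i'})^\top v)^2$ up to an error of the same kind. Discard the nonnegative Gram forms of all other columns. For $\omega\in\mathcal L_I$, this gives
$$\omega^\top\bar H\omega\ge\big(Np(1-p)^{kN-2}-C\theta\big)\|\omega\|_2^2\ge c\|\omega\|_2^2 .$$

By permutation symmetry within clusters, $\bar g\in\mathcal L_I^\perp$, and $\bar H$ acts on $\mathcal L_I$ as a block diagonal matrix $\Lambda$ whose blocks are constant on clusters. Testing on vectors supported on two rows gives $cI\preceq\Lambda\preceq CI$. Put $J=H-\bar H$. Its $\ell^2$ norm is bounded by (11). The degree bounds give $\|J\|_\infty=\tilde O(1)$ and a Taylor remainder $\tilde O(\|\omega\|_\infty^2)$ in each block of the gradient. Finally, vectors in $\mathcal L_I^\perp$ are constant on clusters, so the subspace condition holds. □

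Let $\Theta_*=\min_{\mathcal R}\Theta$, and define
$$\Phi_0=nd\bar\rho+nM^2\sqrt D\,\Theta_*,\qquad\mathcal E(\xi)=\sqrt D\big(\Theta(e)-\Theta_*\big)+\Psi(\xi).$$
Note that $\Phi_0=(1+o(1))nd\bar\rho$.

**Corollary 4.4.** *Whp, at every admissible point,*
$$\Phi\ge\Phi_0+nM^2\big(\mathcal E(\xi)-o(1)\big)+cd\|z\|_2^2 .$$
*If $z=0$, then $\Phi=\Phi_0+nM^2(\mathcal E(\xi)+o(1))$.*

*Proof.* Combine Lemmas 4.1–4.3 with $\psi_j(\xi,\omega)=\psi_j(\xi,0)+\tilde O(\sqrt\kappa)$. □

### 4.2. A well for the reduced objective

**Lemma 4.5.** *There is $c_1>0$ such that the following hold for sufficiently small fixed $\theta$ and large $n$.*

*(a) $\mathcal E\ge-O_\theta(1)$ on $\mathcal D$, and $\mathcal W=\{\xi\in\mathcal D:\mathcal E(\xi)\le-c_1\theta^4\}$ lies in the interior of $\mathcal D$.*

*(b) There are continuous maps $\iota:K\to\mathcal W$ and $\varpi:\mathcal W\to K$ with $\varpi\circ\iota=\mathrm{id}$ and $\mathcal E\circ\iota\le-3c_1\theta^4$.*

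*Proof.* On $\mathcal D$ we have $\lambda\ge\theta/2$, so (3) gives $|w|+|\nu|=O_\theta(D^{-1/2})$. Let $e^\flat\in\mathcal R$ be obtained from $e$ by setting $w$ and $\nu$ to zero. Then $\Theta(e)-\Theta(e^\flat)=O_\theta(D^{-1/2})$, which proves the first assertion.

By (4), $\Theta_*=o(1)$, and every minimizer $e^*$ of $\Theta$ on $\mathcal R$ is $e^0+o(1)$. Likewise, $\mathcal E(\xi)\le0$ forces $\Theta(e^\flat)=o(1)$ and hence $e=e^0+o(1)$. Put $\bar w=\theta\sqrt D\,w_0$. Whenever $e=e^0+o(1)$, the mean value theorem and (4) give
$$\sqrt D\big(\Theta(e)-\Theta(e^\flat)\big)=-\theta\bar w+o(1).\tag{12}$$

First, we construct $\iota$. Given $t\in K$ and a constant $\bar w>0$, take the coordinates $\lambda,s$ of $e^*$ and set
$$\nu=0,\qquad w_0=\frac{\bar w}{\theta\sqrt D},\qquad w_a=w_0\sqrt{t_a},\qquad\sigma=\mathbf 1,\qquad T=\bar w^{-4/3}.$$
Only the first component of $Q$ is nonzero, so $\bar\Delta\le CT\bar w^2$. By (12) and Lemma 4.3(a),
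$$\mathcal E\le-\theta\bar w+C_2\bar w^{4/3}+o(1)$$
for a constant $C_2$ independent of $\theta$. Choose $\bar w=(\theta/(2C_2))^3$. Then $T$ has order $\theta^{-4}$ and $\bar\Delta=O(\theta^2)$, so the point does lie in $\mathcal D$. With $c_1=(2C_2)^{-3}/8$, we obtain $\mathcal E\le-3c_1\theta^4$. This defines $\iota(t)$.

Second, let $\xi\in\mathcal W$. By (12), Lemma 4.3(a) and (3),
$$c\big(\theta^4+\bar\Delta^2+|\sigma-\mathbf 1|^2+T^{-1}\big)\le\theta\bar w,\qquad T\bar w^2\le C\bar\Delta .$$
These inequalities give $\bar w\ge c\theta^3$ and $\bar w^2\le C\bar\Delta/T\le C(\theta\bar w)^{3/2}$. Consequently,
$$c\theta^3\le\bar w\le C\theta^3,\qquad\bar\Delta+|\sigma-\mathbf 1|\le C\theta^2,\qquad c\theta^{-4}\le T\le C\theta^{-4}.$$
Since also $e=e^0+o(1)$, every inequality defining $\mathcal D$ is strict. This proves (a).

Finally, on $\mathcal W$ we have $w_0>0$ and
$$\frac{|Q(\lambda,w)|}{w_0^2}\le\frac{C\theta^2\bar\Delta}{T\bar w^2}\le C\theta^2 .$$
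Fix a neighborhood of $K$ in $\mathbb R^m$ that retracts onto $K$. By compactness, $(w_a^2/w_0^2)_{a=1}^m$ lies in it when $\theta$ is small. Let $\varpi(\xi)$ be the image of this vector under the retraction. Then $\varpi(\iota(t))=t$. □

### 4.3. Spurious local minimizers

**Lemma 4.6.** *Fix admissible $\xi$ and $\omega$. The function $z\mapsto\Phi/(2d)$ satisfies the hypotheses of Lemma 2.3 on $\mathcal L_O$ with $\zeta=d^{-1/4}$.*

*Proof.* Vectors in $\mathcal L_O^\perp$ have the form $(Wu_i)_{i\in O}$, so Lemma 3.2 gives the subspace condition. Every $z\in\mathcal L_O$ with $\|z\|_\infty\le\zeta$ is admissible. Put
$$W_j=d^{-1}\sum_{i\in O}(\Omega_{ij}-p)u_iz_i^\top ,$$
which equals $d^{-1}U_j^\top Z_j$ on $\mathcal L_O$. Expanding the normal equation for $y_j^\circ$ and using (9), we get
$$y_j^*=P^\perp v_j+\eta_j+\tilde O(\zeta^2),\qquad\eta_j=P^\perp(W_j^\top P-W_jP^\perp)v_j .$$
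Insert this into
$$\nabla_{z_i}\Phi=2\sum_j\Omega_{ij}\big((u_i+z_i)^\top y_j^*-u_i^\top v_j\big)y_j^* .$$
Since $V_S+R_{iS}=\pi_SI+\tilde O(\zeta^2)$, the result is
$$\frac{\nabla_{z_i}\Phi}{2d}=\Big(\sum_S\pi_SP_S^\perp\Big)z_i+\frac1d\sum_j\Omega_{ij}\Big[(u_i^\top\eta_j)P_{S_j}^\perp v_j-(u_i^\top P_{S_j}v_j)\eta_j\Big]+\tilde O(\zeta^2).$$
The first matrix lies between $\pi_\emptyset I$ and $I$. The second term defines $(Jz)_i$. By Lemma 3.2(a), the map $z\mapsto(W_j)$ has $\ell^2$ norm $\tilde O(d^{-1/2})$ and $\ell^\infty$ norm $\tilde O(1)$. By the degree bounds, the map $(W_j)\mapsto Jz$ has both norms $\tilde O(1)$. □

**Theorem 4.7.** *Suppose Assumption 1 holds, and fix $0<\varepsilon<\alpha<1$. There is $\gamma=\gamma(r,\alpha)>0$ such that whp problem (1) has at least $(np)^{\gamma/p}$ local minimizers $X$ with the following properties.*

*(a) $F(X)\ge(\alpha-\varepsilon)F(0)$. If $p\to0$, then also $F(X)\le(\alpha+\varepsilon)F(0)$.*

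*(b) $\mathcal H_X$ is positive definite.*

*(c) From every initial point in some neighborhood of $X$, all RRGN iterates stay in a compact subset of $\mathcal M_r$ and have objective value at least $F(X)$.*

*Proof.* Take $K$ to be a point. As a function of $q\in[0,1]$, the mean rank $\bar\rho$ increases continuously from $0$ to $r$. Choose $\gamma$ so that it equals $\alpha r$ at $q=1-e^{-\gamma}$. The actual value of $q$ is at least $1-e^{-\gamma}$, and converges to it if $p\to0$.

*Existence.* Minimize $\Phi$ over the compact set
$$\xi\in\mathcal D,\qquad\omega\in\mathcal L_I,\ \|\omega\|_\infty\le\sqrt\kappa,\qquad z\in\mathcal L_O,\ \|z\|_\infty\le d^{-1/4}.$$
By Corollary 4.4 and Lemma 4.5, every minimizer has $\xi\in\mathcal W$, so $\xi$ is interior to $\mathcal D$. By Lemmas 2.3 and 4.6, the bound on $z$ is strict. By Lemmas 2.3, 4.1 and 4.3(b), so is the bound on $\omega$; if $N=1$, then $\omega=0$.

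By (10), the corresponding matrices $xy^{*\top}$ form a nonempty compact set $\mathcal S$ of local minimizers of (1). They are exactly the minimizers of $F$ on an open neighborhood $\mathcal U$ of $\mathcal S$. Their common value $F_*$ satisfies $2F_*=(1+o(1))nd\bar\rho$, which proves (a).

*Proof of (b).* Suppose that a tangent vector $\dot xy^{*\top}+x\dot y^\top$ vanishes on $\Omega$. Replacing $(\dot x,\dot y)$ by $(\dot x-xW,\ \dot y+y^*W^\top)$, we may assume $\sum_{i\in O}x_i\dot x_i^\top=0$. Let $X_j$ and $\dot X_j$ consist of the rows of $x$ and $\dot x$ in $O_j$. Then $\dot X_jy_j^*$ lies in the column space of $X_j$. By the columns of type $\emptyset$ and (6),
$$cd\|\dot x_O\|_2^2\le\sum_j|\dot X_jy_j^*|^2\le\tilde O(1/d)\sum_j\|X_j^\top\dot X_j\|_{\rm F}^2=\tilde O(1)\|\dot x_O\|_2^2 .$$
Thus $\dot x_O=0$, and then $\dot y=0$.

Now let $i\in I^a$ and $I_j=\{i\}$, so that $P=e_ae_a^\top$. By (8) and (9),
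$$(P^\perp+DP)y_j^*=P^\perp v_j+\frac{e_a}{|\xi_a|}\Big(\frac{e_a}{|\xi_a|}-e_a^0\Big)^{\!\top}v_j+\tilde O(\sqrt\kappa).$$
The linear map of $v_j$ on the right has an inverse of norm $O_\theta(1)$. By Lemma 3.2(d), these $y_j^*$ span $\mathbb R^r$. Hence $\dot x_i=0$, and (b) follows.

*Proof of (c).* Near $\mathcal S$ we have $\mathcal H_X\succeq\mu\mathcal I$ for some $\mu>0$. By (2), $\|\eta\|\le\|\operatorname{grad}F\|/\mu$ and $t^*\le1+\delta/\mu$. The step length therefore tends to zero as the current point approaches $\mathcal S$.

Choose $h>0$ so that the closed $2h$-neighborhood of $\mathcal S$ in $\mathcal M_r$ is compact and contained in $\mathcal U$. For small $h'>0$, every point of the open set
$$\{\operatorname{dist}(\cdot,\mathcal S)<2h,\ \ F<F_*+h'\}$$
lies within distance $h$ of $\mathcal S$ and moves by less than $h$ in one step. RRGN does not increase $F$, so this set is invariant. This proves (c).

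*Counting.* The entries in ordinary rows of $X$ are $\tilde O(1)$. Since $y^{*\top}y^*\succeq cnI$, every special row has an entry of size at least $cD$. Thus $X$ determines its set of special rows.

Choose the groups in Lemma 3.1 uniformly at random. The construction succeeds with probability $1-o(1)$. By Markov's inequality, whp the data are such that its conditional success probability is at least $1/2$. The groups cover a fraction at most $Cd^{-1/3}$ of the rows. So, given the data, any particular set of $kN$ rows is selected with probability at most $(Cd^{-1/3})^{kN}$. The number of successful sets is therefore at least
$$\tfrac12(d^{1/3}/C)^{kN}\ge d^{N}\ge d^{\gamma/p},$$
where we used $k\ge4$. □

**Remark 1.** Every factorization of one of these minimizers into two $n\times r$ factors is a spurious local minimizer of $(x,y)\mapsto F(xy^\top)$. A balanced factorization remains one after adding a multiple of $\|x^\top x-y^\top y\|_{\rm F}^2$. Under Assumption 1, the row penalty in the landscape theorem of [8] therefore cannot be dropped.

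### 4.4. Topological universality

**Theorem 4.8.** *Suppose Assumption 1 holds with a fixed $p\in(0,1)$, and let $K$ be a finite connected simplicial complex. Whp there is a level $\beta$ such that $\{X\in\mathcal M_r:F(X)\le\beta\}$ has a compact connected component $\mathcal C$ with the following properties: $F\ge cF(0)$ on $\mathcal C$, and $\mathcal C$ retracts onto a homeomorphic copy of $K$.*

*Proof.* Take $\gamma=p$, so that $N=1$ and $\omega=0$. Put
$$2\beta=\Phi_0-2c_1\theta^4nM^2 .$$
Let $\mathcal T$ consist of all matrices $xy^\top$ with $F(xy^\top)\le\beta$, where $y$ is arbitrary and $x$ is given by (7) with $\xi\in\mathcal D$, $z\in\mathcal L_O$ and $\|z\|_2\le d^{1/4}$. These parameters are admissible, and $\mathcal T$ is compact by (10).

Since $d=pn$, Corollary 4.4, Lemma 4.5(a) and (10) show that every point of $\mathcal T$ satisfies
$$\xi\in\mathcal W,\qquad\|z\|_2^2+\|y-y^*\|_{\rm F}^2=O_\theta(M^2),\qquad 2F=(1+o(1))nd\bar\rho .$$
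As $y^{*\top}y^*\succeq cnI$, the factor $y$ has rank $r$, and so $\mathcal T\subset\mathcal M_r$. The restrictions on $\xi$ and $z$ hold strictly. Hence $\mathcal T$ is both open and closed in the sublevel set, and it is a union of components.

For $t\in K$, let $X(t)=xy^{*\top}$ with $\xi=\iota(t)$ and $z=0$. By Corollary 4.4 and Lemma 4.5(b), $X(t)\in\mathcal T$. The map $t\mapsto X(t)$ is continuous, so its image lies in one component $\mathcal C$, which is compact. The continuous map $X\mapsto\varpi(\xi(X))$ from $\mathcal C$ to $K$ is a left inverse of it. Thus $t\mapsto X(t)$ embeds $K$ as a retract of $\mathcal C$. □

**Remark 2.** In the setting of Theorem 4.8, any prescribed finitely presented group is whp a retract of the fundamental group of such a component. Likewise, any prescribed finitely generated abelian group is a direct summand of its homology in any prescribed positive degree.

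## 5. Conclusions

For Gaussian factors of fixed rank at least three, problem (1) whp has many spurious local minimizers at all sampling rates in Assumption 1. At fixed sampling rates, its spurious basins retract onto any prescribed finite connected complex. The stationarity theorem for RRGN therefore cannot be strengthened to recovery from almost every initial point, even in this standard model. The success of the method must be explained by the region that its iterates visit.

The results are asymptotic and give no practical estimate of the required $n$. They do not say that a customary random initialization is likely to reach these basins, whose points have very large unobserved entries. The proof does not cover ranks one and two, or polylogarithmic $np$.

## A. Proof of Lemma 2.3

*Proof.* The constraints are convex and zero is strictly feasible. At a minimizer, the Karush–Kuhn–Tucker conditions give
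$$(\Lambda+\Lambda')z+Jz+\epsilon+g=0,\qquad g\in\mathcal L^\perp .\tag{A.1}$$
Here $\Lambda'$ is block diagonal with nonnegative scalar blocks, which vanish unless $|z_i|=\zeta$. Taking the inner product with $z$ gives $\|z\|_2=\tilde O(\sqrt\ell\,\zeta^2)$. Hence at most $\tilde O(\ell\zeta^2)$ constraints are active.

By (A.1), the restriction of $g$ to the inactive blocks has $\ell^2$ norm $\tilde O(\sqrt\ell\,\zeta^2)$. Its restriction to the active blocks has norm $\tilde O(\sqrt\ell\,\zeta)\|g\|_\infty=\tilde O(\zeta)\|g\|_2$. Therefore $\|g\|_2=\tilde O(\sqrt\ell\,\zeta^2)$ and $\|g\|_\infty=\tilde O(\zeta^2)$.

The block diagonal matrix $R=-(\Lambda+\Lambda')^{-1}$ is bounded in both norms. Iterating (A.1) gives
$$z=(RJ)^tz+\sum_{s<t}(RJ)^sR(\epsilon+g).$$
Take $t=\lceil3\log n/\log d\rceil=O((\log n)^{1/3})$. The first term has $\ell^2$ norm at most $d^{-t/3}\|z\|_2=\tilde O(\zeta^2)$. The sum has $\ell^\infty$ norm at most $(\log n)^{O(t)}\zeta^2=d^{o(1)}\zeta^2$. Both are $o(\zeta)$. □

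## B. Proof of Lemma 3.1

*Proof.* Assign $N$ groups to each cluster and condition on all $v_j$. We process the groups in order by rejection sampling. Let $\mathsf P$ be the original law of a row $(u_i,\Omega_{i\cdot})$.

For the current group, assigned to cluster $a$, define a target law $\mathsf Q$ as follows. The factor is Gaussian conditioned on $|u-Me_a^0|\le\kappa$. Independently, entry $j$ is observed with its conditional probability $p_j$ under the tilted law, given $v_j$ and the entries of column $j$ in the rows already selected. These observations are independent over $j$. Since $\varphi$ is bounded, $p_j=p(1+O_\theta(D^{-1/2}))$.

The conditioning event for $u$ has probability at least $c\kappa^re^{-M^2}=d^{-1/2-o(1)}$. Under $\mathsf Q$, the log-likelihood ratio of the observations is a sum of independent terms of size $O_\theta(D^{-1/2})$. Its mean and variance are $O_\theta(d/D)=O_\theta(M^2)$. By Bernstein's inequality, it is at most $O_\theta(M\sqrt{\log n})=o(\log d)$ with probability at least $1-n^{-10}$. Consequently,
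$$\mathsf Q(\mathcal G)\ge1-n^{-10},\qquad\mathcal G:=\{\mathrm d\mathsf Q/\mathrm d\mathsf P\le d^{3/5}\}.$$

Inspect the rows of the group in order. Accept each with probability $d^{-3/5}\mathbf 1_{\mathcal G}\,\mathrm d\mathsf Q/\mathrm d\mathsf P$, and stop at the first acceptance. The probability that some group has no accepted row is at most $n\exp(-d^{1/15}/2)=o(1)$.

Given the past, the selected row has law $\mathsf Q(\cdot\mid\mathcal G)$, which proves (a). Rows drawn successively from the laws $\mathsf Q$ produce independent tilted columns. Summing the total variation errors over the $kN\le n$ steps proves (b).

Finally, condition on the positions and contents of the selected rows. A row that was never inspected has law $\mathsf P$. A rejected row has law $\mathsf P$ conditioned on an event of probability at least $1-d^{-3/5}$. This proves (c). □
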